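# No black-box proximal method converges on all solvable monotone variational inequalities with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal and prediction-correction methods for monotone variational inequalities on $\{x\in\mathcal X: Ax=b\}$ converge when a Lagrange multiplier exists. We ask whether some method converges whenever a solution exists. We allow every measurable method, deterministic or randomized, that accesses $\mathcal X$ only through exact solutions of strongly monotone or augmented Lagrangian subproblems. The answer is negative. For each such method and each $\delta>0$, there is a problem in $\mathbb R^4$, with compact $\mathcal X$, a constant operator and one linear constraint, on which the iterates converge to a solution with probability less than $\delta$. More precisely, a family of error bounds with moduli at least $t^{1/3}$ admits a convergent method if and only if the moduli have a common majorant. If unbounded solution sets are allowed, no such method can guarantee convergence even to the optimal value. For compact problems with slack variables, we characterize the operators that need no qualification. In Hilbert space, we show that no deterministic method based on products with $A$ and $A^*$ converges weakly on all uniquely solvable equality-constrained convex quadratic programs.

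**Keywords:** variational inequalities; linear constraints; prediction-correction methods; constraint qualifications; error bounds

**Mathematics Subject Classification:** 65K15, 90C25, 90C60

## 1. Introduction

Consider a continuous monotone mapping $f:\mathbb R^n\to\mathbb R^n$ and a closed convex set $\mathcal D$. The variational inequality VI$(\mathcal D,f)$ asks for $x^*\in\mathcal D$ with
$$\langle x-x^*,f(x^*)\rangle\ge0,\quad\forall x\in\mathcal D.\tag{1.1}$$
We study the case
$$\mathcal D=\{x\in\mathcal X: Ax=b\},\tag{1.2}$$
where $\mathcal X$ is closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The solution set is denoted by $\mathcal S$. For $f=\nabla\theta$, the problem is the convex program $\min\{\theta(x):x\in\mathcal X,\ Ax=b\}$.

The standard methods attach a multiplier to $Ax=b$ and solve subproblems over $\mathcal X$ alone. Examples are the augmented Lagrangian method (ALM) [2], customized proximal point algorithms [3] and primal-dual methods [4]. Ma, Li, Wang, Li and Pan [1] proposed a prediction-correction method (PCM) of this kind with enlarged step sizes. Their introduction assumes only that $\mathcal S\ne\emptyset$. Their analysis assumes that some solution has a Lagrange multiplier, as does recent work such as [5]. The second assumption is stronger: it fails when $x_1$ is minimized over a disc tangent to the constraint line $x_2=0$. Can a better correction step, a self-adaptive rule or an entirely different method converge under the first assumption alone?

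There are two lines of positive results. The first weakens the conclusion. Without dual solutions, one can obtain statements about objective values under strong duality [6], or about the distance to a bounded solution set [7, 8]. The second obtains convergence of the whole sequence by tying the parameters to the growth of the constraint function [9, 10]. On the negative side, there are counterexamples for particular methods [11], and obstructions to reaching a guaranteed accuracy in finite time [12, 13]. These do not rule out a method that converges asymptotically on every solvable problem.

In this paper, we prove that no such method exists in the black-box model of Section 2.2. The model allows unlimited computation, exact arithmetic, randomization and full knowledge of $f,A,b$. The table summarizes what can be guaranteed in $\mathbb R^n$. Each "yes" is achieved by a regularized PCM, and each "no" applies to all methods in the model.

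| Assumption | $\operatorname{dist}(x^k,\mathcal S)\to0$ | $x^k$ tends to a solution |
|---|---|---|
| $\mathcal S\neq\emptyset$, error bound with a prescribed modulus | yes | yes |
| $\mathcal S$ is a single point | yes | yes |
| $\mathcal S$ is nonempty and bounded | yes | **no** |
| $\mathcal S\ne\emptyset$ | **no** | **no** |

The main result, Theorem 2, determines exactly which families of error bounds, with moduli normalized as in Section 2.3, can replace the multiplier. The hard sets depend on the method. This is unavoidable, since Theorem 1 gives a convergent method for any constraints known in advance.

Several ingredients come from earlier work. The positive result combines the contraction inequality of [1] with iterative regularization [9, 14]. Waiting for a method to settle and then changing the unseen data is a device from learning in the limit [15] and the solvability complexity index [16]. The difference between selecting a cluster point and taking a limit is known in computable analysis [17]. Nested convex sets are used for counterexamples in [11], and resisting oracles go back to [18]. To our knowledge, Theorems 2–5 are new.

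Section 2 fixes the model and the notation. Section 3 states the regularized PCM. Section 4 proves its convergence and the matching impossibility results. Section 5 treats two special problem classes, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The Lagrangian VI

Put $\Omega=\mathcal X\times\mathbb R^m$ and
$$u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b\end{pmatrix}.\tag{2.1}$$
The $x$-part of a solution of VI$(\Omega,F)$ belongs to $\mathcal S$. We never assume that VI$(\Omega,F)$ has a solution.

### 2.2. Assumption

All problems in $\mathbb R^n$ satisfy the following conditions.

**(A1)** The set $\mathcal X$ is closed and convex, and $f$ is continuous and monotone.

**(A2)** The set $\mathcal S$ is nonempty.

A *method* is given $f$, $A$, $b$ and a random seed. At step $k$ it chooses a mapping $g_k:\mathbb R^n\to\mathbb R^n$ of one of two types:

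- **(Q1)** any continuous strongly monotone mapping;
- **(Q2)** an ALM mapping $x\mapsto f(x)-A^T\lambda+\beta A^T(Ax-b)$, with $\lambda\in\mathbb R^m$ and $\beta>0$.

The *answer* is the least-norm solution of VI$(\mathcal X,g_k)$, or a report that there is no solution. The method then outputs an iterate $x^k\in\mathbb R^n$.

Queries and iterates may depend in any way on the data, the seed and the answers received. We require only that answers and iterates be jointly measurable in the seed and $\mathcal X$. Here closed sets carry the $\sigma$-algebra generated by the functions $\mathcal X\mapsto\operatorname{dist}(a,\mathcal X)$.

**Remark 1.** Type (Q1) includes the projection $P_{\mathcal X}$, the predictor of [1], and proximal ALM subproblems in any positive definite metric. Line searches, restarts, averaging and self-adaptive parameters are all allowed. A method with inner loops repeats its last iterate until the loop ends.

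### 2.3. Properties

The following facts are standard; see [19].

**Lemma 1.** *Let $C$ be nonempty, closed and convex, and let $g$ be continuous and monotone. A point $x^*\in C$ solves VI$(C,g)$ if and only if $\langle g(x),x^*-x\rangle\le0$ for all $x\in C$. The solution set is closed and convex. It is nonempty if $C$ is compact, and it is a single point if $g$ is strongly monotone.*

A *modulus* is a nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=\lim_{t\downarrow0}\omega(t)=0$ and $\omega(t)\ge t^{1/3}$. The last condition is a normalization, since our concern is with weak error bounds.

Let $\mathcal P(\omega)$ be the class of problems for which every $R>0$ has a constant $C_R$ such that
$$\operatorname{dist}(x,\mathcal D)\le C_R\,\omega(\|Ax-b\|)\quad\text{if }x\in\mathcal X,\ \|x\|\le R,\ \|Ax-b\|\le1.\tag{2.2}$$
For a family $\mathcal W$ of moduli, put $\mathcal P(\mathcal W)=\bigcup_{\omega\in\mathcal W}\mathcal P(\omega)$. A modulus $\bar\omega$ is a *common majorant* of $\mathcal W$ if $\omega(t)=O(\bar\omega(t))$ as $t\downarrow0$ for each $\omega\in\mathcal W$. In that case $\mathcal P(\mathcal W)\subset\mathcal P(\bar\omega)$.

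Some error bound always holds; compare [20].

**Lemma 2.** *Every countable family of moduli has a common majorant. Every problem belongs to $\mathcal P(\omega)$ for some $\omega$.*

*Proof.* For the first claim, take $t^{1/3}+\sum_{i\ge1}2^{-i}\omega_i(t)/\omega_i(1)$. For the second, let $R\ge\operatorname{dist}(0,\mathcal D)$ be an integer and put
$$\omega_R(t)=t^{1/3}+\sup\{\operatorname{dist}(x,\mathcal D):x\in\mathcal X,\ \|x\|\le R,\ \|Ax-b\|\le t\}.$$
Compactness shows that $\omega_R$ is a modulus. Take a common majorant of these moduli. □

## 3. The prediction-correction method

The method runs the PCM of [1] on regularized operators and averages the predictors. The correction matrix is
$$M=\begin{pmatrix}I&\frac1{2r}A^T\\ -\frac1{2s}A&I-\frac1{2rs}AA^T\end{pmatrix}.$$

> **Algorithm 1: Regularized PCM.**
>
> **Step 0: Initialization.** Choose a modulus $\omega$ and $r,s>0$ with $rs>\frac14\|A^TA\|$. For each stage $k=1,2,\dots$, choose an integer $N_k$ with $\omega(N_k^{-1/2})\le k^{-2}$. Set $u^0=0$ and perform Steps 1 and 2 for $j=0,\dots,N_k-1$.
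>
> **Step 1: Prediction.** Compute $\tilde u^j=(\tilde x^j,\tilde\lambda^j)$ from
> $$\tilde x^j=P_{\mathcal X}\Big[x^j-\tfrac1r\big(f(\tilde x^j)+\tfrac1k\tilde x^j-A^T\lambda^j\big)\Big],\qquad \tilde\lambda^j=\lambda^j-\tfrac1s(A\tilde x^j-b).$$
>
> **Step 2: Correction.** Set $u^{j+1}=u^j-M(u^j-\tilde u^j)$.
>
> **Step 3: Output.** At the end of stage $k$, output $\bar x^k=\frac1{N_k}\sum_{j<N_k}\tilde x^j$.

**Remark 2.** Each prediction is one query of type (Q1). Since $\omega(t)\ge t^{1/3}$, we have $k/N_k\to0$. The algorithm serves to show what is attainable, and we make no claim about its speed.

## 4. Convergence properties

### 4.1. Convergence of Algorithm 1

We begin with an inequality that involves no optimal multiplier.

**Lemma 3.** *There is $c>0$ such that, for all $k$ and all $x\in\mathcal D$,*
$$\langle f(x),\bar x^k-x\rangle+\frac1k\langle\bar x^k,\bar x^k-x\rangle+\frac{N_k}{2c}\|A\bar x^k-b\|^2\le\frac{c\|x\|^2}{2N_k}.\tag{4.1}$$

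*Proof.* Following [1], put
$$Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\quad H=\begin{pmatrix}\frac1rI&-\frac1{2rs}A^T\\-\frac1{2rs}A&\frac1sI\end{pmatrix}^{-1},\quad G=\begin{pmatrix}rI&\frac12A^T\\ \frac12A&sI\end{pmatrix}.$$
The step size condition makes $H$ and $G$ positive definite. Multiplication gives $Q=HM$ and $Q+Q^T-M^THM=G$.

Let $F_k$ be (2.1) with $f+I/k$ in place of $f$. Step 1 says that $\langle u-\tilde u^j,F_k(\tilde u^j)-Q(u^j-\tilde u^j)\rangle\ge0$ for $u\in\Omega$. Hence
$$\langle\tilde u^j-u,F_k(\tilde u^j)\rangle\le\langle\tilde u^j-u,H(u^j-u^{j+1})\rangle=\tfrac12\big(\|u-u^j\|_H^2-\|u-u^{j+1}\|_H^2-\|u^j-\tilde u^j\|_G^2\big),$$
where $\|u\|_H^2=\langle u,Hu\rangle$. For $x\in\mathcal D$, the left side equals
$$\langle\tilde x^j-x,f(\tilde x^j)+\tilde x^j/k\rangle-\langle\lambda,A\tilde x^j-b\rangle.$$
Average over $j$, using the monotonicity of $f$ and the convexity of $v\mapsto\langle v,v-x\rangle$. Taking $c=\|H\|$ and $\lambda=-(N_k/c)(A\bar x^k-b)$ gives (4.1). □

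**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $\mathcal S$ is bounded, then $\operatorname{dist}(\bar x^k,\mathcal S)\to0$ for every choice of $\omega$.*

*(b) If the problem belongs to $\mathcal P(\omega)$, then $\bar x^k$ converges to the least-norm solution $x^\dagger$.*

*Proof.* By (4.1), every cluster point $x^\infty$ lies in $\mathcal D$ and satisfies $\langle f(x),x^\infty-x\rangle\le0$ for all $x\in\mathcal D$. Thus $x^\infty\in\mathcal S$ by Lemma 1.

(a) It suffices to show that the sequence is bounded. Otherwise, along a subsequence, $\|\bar x^k\|\to\infty$ and $\bar x^k/\|\bar x^k\|\to v$, a recession direction of $\mathcal X$. For fixed $x\in\mathcal D$, the second term of (4.1) is eventually nonnegative. Therefore $\langle f(x),v\rangle\le0$ and $\|A\bar x^k-b\|^2=O(\|\bar x^k\|)$, so $Av=0$. Lemma 1 now gives $x^\dagger+\tau v\in\mathcal S$ for all $\tau\ge0$, a contradiction.

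(b) Put $h_k=\sqrt{N_k}\|A\bar x^k-b\|$ and $\rho_k=1+\|\bar x^k-x^\dagger\|+h_k$. The point $x'=x^\dagger+(\bar x^k-x^\dagger)/\rho_k$ lies in $\mathcal X$, with $\|x'-x^\dagger\|\le1$ and $\|Ax'-b\|\le N_k^{-1/2}$. By (1.1) and (2.2),
$$\langle f(x^\dagger),x^\dagger-x'\rangle\le\|f(x^\dagger)\|\operatorname{dist}(x',\mathcal D)\le Ck^{-2},$$
with $C$ independent of $k$. Taking $x=x^\dagger$ in (4.1) and multiplying by $k$, we obtain
$$\langle\bar x^k,\bar x^k-x^\dagger\rangle+\frac{k}{2c}h_k^2\le\frac{ck\|x^\dagger\|^2}{2N_k}+\frac{C\rho_k}{k}.$$
The left side grows quadratically in $(\bar x^k,h_k)$ and the right side at most linearly. So both sequences are bounded, and the right side tends to zero. Every cluster point is thus a solution of norm at most $\|x^\dagger\|$, and equals $x^\dagger$. □

**Remark 3.** If $\mathcal X$ is semialgebraic, the Łojasiewicz inequality gives a Hölder error bound on each bounded set. Hence the single choice $\omega(t)=(1+\frac13\ln\frac1t)^{-1}$ covers all such problems, including all solvable semidefinite programs.

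### 4.2. A family of hard sets

Write $x=(y,z,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$. The linear constraint is $t=0$, and $f(x)=(f_0(y),0,0)$.

A *chain* is a finite or infinite list $\sigma=(K_i,\varepsilon_i)_{i\ge0}$ with the following properties:

- The sets $K_0\supset K_1\supset\cdots$ are closed and convex in $\mathbb R^d$.
- The set $K_\sigma=\bigcap_iK_i$ is nonempty, and every point of $K_0$ is within distance $1$ of it.
- The *weights* satisfy $\varepsilon_0=1$ and $0<\varepsilon_{i+1}\le\varepsilon_i/2$.

For $\zeta\in[0,1)$, let $Z_i=2^{-i}(\lfloor2^i\zeta\rfloor+[0,1])$, $i\ge0$, be the dyadic intervals containing $\zeta$. Define $\mathcal X(\sigma,\zeta)$ by the inequalities
$$t\le1,\qquad t\ge\varepsilon_i\operatorname{dist}(y,K_i)^2,\qquad t\ge2^{-i}\operatorname{dist}(z,Z_i)^2\qquad\text{for all }i.\tag{4.2}$$
This set is closed and convex, and it is compact if $K_0$ is. A term of small weight changes the feasible set while changing $\mathcal X$ only in a thin slab. The coordinate $z$ prevents exact subproblem solutions from landing in the feasible set.

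**Lemma 4.** *Let $\mathcal X=\mathcal X(\sigma,\zeta)$.*

*(a) We have $\mathcal D=K_\sigma\times\{\zeta\}\times\{0\}$, and $|z-\zeta|\le3t^{1/3}$ on $\mathcal X$.*

*(b) For $0<\varepsilon\le1$, the set $\mathcal X\cap\{t>4\varepsilon\}$ is unchanged if the inequalities with coefficient $\varepsilon_i<\varepsilon$ or $2^{-i}<\varepsilon$ are deleted.*

*(c) If $x\in\mathcal D$ solves VI$(\mathcal X,g)$, then the $y$- and $z$-components of $g(x)$ vanish.*

*Proof.* The inequality $t\le1$ and the two inequalities with $i=0$ imply that $|z-\zeta|$ and all the distances in (4.2) are at most $2$. This proves (b).

If $\rho=|z-\zeta|\in(0,2]$, choose $i\ge0$ with $\rho/4<2^{-i}\le\rho/2$. Then $\operatorname{dist}(z,Z_i)\ge\rho/2$, so $t\ge\rho^3/16$. This and (4.2) give (a).

For (c), note that $x+(v,\|v\|^2)\in\mathcal X$ whenever $x\in\mathcal D$, $v\in\mathbb R^{d+1}$ and $\|v\|\le1$. Insert these points in the VI and let $v\to0$ along each direction. □

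Fix a method. Let $\mathbb P_\sigma$ refer to its run on $\mathcal X(\sigma,\zeta)$, with $\zeta$ uniform on $[0,1)$ and independent of the seed. For an open set $U$, put
$$\pi_\sigma(U,N)=\mathbb P_\sigma\{x^k\in U\text{ for some }k\ge N\}.$$
The next lemma shows that a likely visit to $U$ remains likely when terms of small weight are added or removed.

**Lemma 5.** *Suppose that $f_0$ has no zero in $K_0$, and that all subproblems (Q2) on the sets $\mathcal X(\sigma,\zeta)$ have solutions. If $\pi_\sigma(U,N)>a$, there is $\varepsilon>0$ such that $\pi_{\sigma'}(U,N)>a$ for every chain $\sigma'$ having the same terms of weight at least $\varepsilon$ as $\sigma$.*

*Proof.* We first show that answers are local. Suppose two closed convex sets agree on $\{t>\tau\}$, and the answer to a query for one of them has $t>\tau$. By convexity, whether a point solves a VI depends only on the set near that point. So the two solution sets agree on $\{t>\tau\}$.

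Moreover, $t$ is constant on each solution set. For (Q1) the solution is unique. For (Q2), any two solutions satisfy
$$0\ge\langle g(x)-g(x'),x-x'\rangle\ge\beta|t-t'|^2.$$
The two solution sets, and hence the answers, therefore coincide.

Next we show that almost surely all answers have $t>0$. For (Q2) this follows from Lemma 4(c), since the $y$-component of the query mapping is $f_0(y)$. For a strongly monotone $g$, the $y$- and $z$-components vanish together at no more than one point of the hyperplane $t=0$. So a given query has an answer with $t=0$ for at most one $\zeta$.

Fix the seed, and call $\zeta$ *$k$-good* if the first $k$ answers have $t>0$. By Lemma 4(b) and locality, these answers are then the same for all $\zeta'$ in some half-open dyadic interval containing $\zeta$. As $\zeta$ ranges over the $k$-good values, only countably many $(k+1)$st queries can arise. Hence all but countably many $k$-good values are $(k+1)$-good. Induction and Fubini's theorem prove the claim.

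Finally, choose $N'$ so that a visit to $U$ between steps $N$ and $N'$ has probability greater than $a$. For small $\varepsilon$, this remains true if we also require the first $N'$ answers to have $t>4\varepsilon$. On that event, Lemma 4(b) and locality show that $\sigma$ and $\sigma'$ produce the same first $N'$ iterates. □

### 4.3. A necessary and sufficient condition

We now take $d=2$ and $f_0=(0,1)^T$. The problem becomes
$$\min\{y_2:\ (y_1,y_2,z,t)\in\mathcal X,\ t=0\}.\tag{4.3}$$

**Theorem 2.** *Let $\mathcal W$ be any family of moduli.*

*(a) If $\mathcal W$ has a common majorant, Algorithm 1 with this majorant converges to a solution of every problem in $\mathcal P(\mathcal W)$.*

*(b) Otherwise, for every method of Section 2.2 and every $\delta>0$, the class $\mathcal P(\mathcal W)$ contains a problem (4.3) with compact $\mathcal X\subset\mathbb R^4$ on which the iterates converge to a solution with probability less than $\delta$.*

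The idea for (b) is to tilt the bottom edge of the feasible set, wait until the method follows, and then raise the edge and tilt it toward another place. A randomized method can hedge by following on some seeds and staying put on others. We defeat this by repeating the construction inside smaller intervals.

*Proof.* Part (a) is Theorem 1(b). For (b), suppose a method succeeds with probability at least $\delta$ on all the problems in question.

**Step 1: Tasks.** We use chains with $K_0=[0,1]^2$ and sets of the form
$$\{y\in[0,1]^2:y_2\ge\psi(y_1)\},$$
where the *floor* $\psi:[0,1]\to[0,1]$ is continuous and convex. Lemma 5 applies because the sets are compact. For a finite chain $\sigma$, let $\psi_\sigma$ be its last floor and $v_\sigma=\min\psi_\sigma$. For an interval $I$, write $[I]=\{x:y_1\in I\}$.

A *task* $(\sigma,I,\eta,N)$ consists of a finite chain $\sigma$, a nonempty open interval $I\subset(0,1)$ on which $\psi_\sigma=v_\sigma$, a number $0<\eta\le1-v_\sigma$, and an integer $N$. A *reply* is a finite chain $\sigma'$ that extends or equals $\sigma$ and satisfies
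$$\psi_{\sigma'}\le\max\{\psi_\sigma,v_\sigma+\eta\}.$$
The *value* of the task is the supremum of $\pi_{\sigma'}([I],N)$ over its replies.

Let $p\in[0,1]$ be the infimum of the values of all tasks. We show that every task has value at least $p+\delta/2$, which is a contradiction.

**Step 2: An infinite extension.** Fix a task $(\sigma,I,\eta,N)$ and write $v=v_\sigma$. Choose a closed interval $J\subset I$ of positive length. Inside $J$, choose nonempty open intervals $I_0,\dots,I_{L-1}$ with disjoint closures, where $L\ge4/\delta$. Put
$$\psi^0=\max\{\psi_\sigma,\ v+\eta\operatorname{dist}(\cdot,J)\},\qquad\eta_0=\tfrac12\eta\operatorname{dist}(J,\mathbb R\setminus I).$$
Append the floor $\psi^0$ to $\sigma$, with any permitted weight, and call the result $\sigma_0$.

Let $1\le n_1<n_2<\cdots$ be integers, to be selected in Step 3. Put $v_j=v+\eta_0\sum_{l=1}^j2^{-n_l}$. We construct finite chains $\sigma_j$ with last floor $\max\{\psi^0,v_j\}$.

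Given $\sigma_{j-1}$, the tuple $(\sigma_{j-1},I_{j\bmod L},\eta_02^{-n_j},j)$ is a task. It has a reply $\sigma'$ with
$$\pi_{\sigma'}([I_{j\bmod L}],j)>p-\delta/4.\tag{4.4}$$
Since $\psi_{\sigma'}\le\max\{\psi^0,v_j\}$, we may append the latter floor to $\sigma'$. By Lemma 5, we can give it a weight $w_j$ so small that (4.4) holds for the resulting chain and all its extensions. This defines $\sigma_j$. We fix these choices once and for all as functions of $(n_1,\dots,n_j)$.

Let $\sigma_\infty$ be the union of the chains. The set $K_{\sigma_\infty}$ has floor $\max\{\psi^0,v_\infty\}$, where $v_\infty=\lim v_j\le v+\eta_0$. Outside $I$ we have $\psi^0\ge v+2\eta_0$. Thus all solutions of the limit problem lie in $[I]$.

Also $v_\infty-v_j\le2^{1-n_{j+1}}$. By (4.2), each point of $\mathcal X(\sigma_\infty,\zeta)$ therefore satisfies
$$\operatorname{dist}(y,K_{\sigma_\infty})\le\sqrt{t/w_j}+2^{1-n_{j+1}},\qquad j\ge1.\tag{4.5}$$

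**Step 3: The error bound.** For each $n$, only finitely many increasing tuples end with $n_j=n$. We can thus choose $1>t_1>t_2>\cdots\to0$ such that $t_n\le w_j^3$ for all of these tuples.

There is $\omega\in\mathcal W$ with $\omega(t_n)\ge2^{-n}$ for infinitely many $n$. Otherwise the modulus equal to $\max\{t^{1/3},2^{-n}\}$ on $(t_{n+1},t_n]$, and to $1$ on $(t_1,1]$, would be a common majorant. Take these infinitely many indices as $n_1<n_2<\cdots$.

For $t_{n_{j+1}}\le t\le t_{n_j}$ we then have
$$\sqrt{t/w_j}\le t^{1/3}\le\omega(t),\qquad 2^{-n_{j+1}}\le\omega(t_{n_{j+1}})\le\omega(t).$$
By (4.5) and Lemma 4(a), $\operatorname{dist}(x,\mathcal D)\le7\omega(t)$ for $t\le t_{n_1}$. For larger $t$, (2.2) follows from compactness. So the limit problem belongs to $\mathcal P(\omega)$ for every $\zeta$.

**Step 4: The probability gain.** Consider the run for $\sigma_\infty$. Let $E$ be the event that the iterates converge to a solution. Step 3 and our hypothesis give $\mathbb P_{\sigma_\infty}(E)\ge\delta$.

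Let $E_i$ be the event that $y_1^k\in I_i$ infinitely often. Letting $j\to\infty$ in (4.4), with $j\equiv i\pmod L$, gives $\mathbb P_{\sigma_\infty}(E_i)\ge p-\delta/4$.

On $E\cap E_i$, the limit of $y_1^k$ lies in the closure of $I_i$. These $L$ events are disjoint, so one of them has probability at most $\delta/4$. For this $i$,
$$\mathbb P_{\sigma_\infty}(E\cup E_i)\ge p+\delta/2.$$
Both $E$ and $E_i$ imply that $y_1^k\in I$ infinitely often. Hence $\pi_{\sigma_\infty}([I],N)\ge p+\delta/2$.

Applying Lemma 5 to $\sigma_\infty$ gives $\liminf_j\pi_{\sigma_j}([I],N)\ge p+\delta/2$. Each $\sigma_j$ is a reply to the original task. Its value is therefore at least $p+\delta/2$, as required. □

**Corollary 1.** *No method of Section 2.2 converges to a solution on all solvable problems with a probability bounded away from zero. For any finite list of deterministic methods, there is one solvable problem (4.3), with compact $\mathcal X$, on which none of them converges to a solution.*

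*Proof.* For any modulus $\omega$, the modulus $\omega+\sqrt\omega$ is not $O(\omega)$. So the family of all moduli has no common majorant, and Theorem 2(b) applies. For a list of $L$ methods, choose one uniformly at random and take $\delta=1/L$. □

### 4.4. Unbounded solution sets

On the problems of Theorem 2(b), Algorithm 1 still approaches $\mathcal S$. We show that even this is impossible in general.

**Theorem 3.** *For every method of Section 2.2 and every $\delta>0$, there is a solvable problem (4.3) on which $y_2^k$ converges to the optimal value with probability less than $\delta$. The same bound holds for the probability that $\operatorname{dist}(x^k,\mathcal S)\to0$.*

*Proof.* The second claim follows from the first because the objective is linear. Suppose that $y_2^k$ converges to the optimal value with probability at least $\delta$ on every solvable problem (4.3).

We use $K_0=[0,\infty)\times[0,1]$ and continuous convex floors $\psi:[0,\infty)\to[0,1]$, each vanishing for large $y_1$.

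To apply Lemma 5, we check that (Q2) is solvable. At a fixed $t\in(0,1]$, only finitely many inequalities in (4.2) matter. The least value of $y_2$ is therefore $-\sqrt t$, attained at large $y_1$. At $t=0$ we have $y_2\ge0$. The subproblem minimizes $y_2-\lambda t+\beta t^2/2$. It has a solution because $-\sqrt t-\lambda t+\beta t^2/2$ attains a negative minimum on $(0,1]$.

For $0<a<1$, put $U_a=\{x:y_2<a\}$ and
$$p(a)=\inf_{\sigma,N}\ \sup_{\sigma'}\ \pi_{\sigma'}(U_a,N).$$
Here $\sigma$ ranges over finite chains, and $\sigma'$ over their finite extensions with $\psi_{\sigma'}\le\max\{\psi_\sigma,a\}$. We prove that $p(a')\ge p(a)+\delta$ whenever $a<a'$. This is impossible, since $0\le p\le1$.

Fix $\sigma_0=\sigma$, an integer $N$, and $v\in(a,a')$. Given $\sigma_{j-1}$, choose a finite extension $\sigma'$ with
$$\psi_{\sigma'}\le\max\{\psi_{\sigma_{j-1}},a\},\qquad\pi_{\sigma'}(U_a,j)>p(a)-1/j.$$
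Append the floor $\max\{\psi_{\sigma'}(y_1),v-y_1/j\}$. By Lemma 5, choose its weight so that the probability bound survives all further extensions. Call the result $\sigma_j$.

For the union $\sigma_\infty$, the set $K_{\sigma_\infty}$ has floor $\max\{\psi_\sigma,v\}$. The limit problem is thus solvable, with optimal value $v$. The event $y_2^k\to v$ has probability at least $\delta$. The event that $y_2^k<a$ infinitely often has probability at least $p(a)$. These events are disjoint, so $\pi_{\sigma_\infty}(U_{a'},N)\ge p(a)+\delta$.

Lemma 5 gives $\liminf_j\pi_{\sigma_j}(U_{a'},N)\ge p(a)+\delta$. Since $\psi_{\sigma_j}\le\max\{\psi_\sigma,a'\}$, and $\sigma,N$ were arbitrary, the claim follows. □

## 5. Two special problem classes

### 5.1. Problems with a prescribed operator

Fix a continuous monotone $f_0:\mathbb R^d\to\mathbb R^d$. Let $\mathcal Q(f_0)$ consist of all problems with compact $\mathcal X$, variables $x=(y,w)$ and operator $f(x)=(f_0(y),0)$. The vector $w$ of slack variables may have any dimension. A method *succeeds* if $y^k$ converges to the $y$-part of a solution.

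Call a segment $[a,a']$ with $a\ne a'$ *flat* if
$$\langle f_0(a),a'-a\rangle=\langle f_0(a'),a'-a\rangle=0.$$
By monotonicity, its subsegments are also flat. For $f_0=\nabla\theta$, flatness means that $\theta$ is constant on the segment.

**Theorem 4.** *Some method of Section 2.2 succeeds almost surely on every problem in $\mathcal Q(f_0)$ if and only if $f_0$ vanishes on every flat segment. In that case the method can be deterministic.*

*Proof.* **Sufficiency.** By (1.1) and monotonicity, two different $y$-parts of solutions span a flat segment. Both then belong to the closed convex set $Z=f_0^{-1}(0)$. If $Z=\emptyset$, the $y$-part is unique and Theorem 1(a) applies.

Otherwise put $\Psi(x)=\|Ax-b\|^2+\operatorname{dist}(y,Z)^2$. One query (Q1) gives the minimizer $\hat x^k$ of $\Psi(x)+\|x\|^2/k$ on $\mathcal X$. Output $\hat x^k$ if $\Psi(\hat x^k)\le k^{-1/2}$, and output the point $\bar x^k$ of Algorithm 1 otherwise.

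Suppose $\Psi$ has a zero in $\mathcal X$, and let $\hat x$ be the one of least norm. It is a solution, and
$$k\Psi(\hat x^k)+\|\hat x^k\|^2\le\|\hat x\|^2.$$
So the test eventually always passes, and $\hat x^k\to\hat x$.

If $\Psi$ has no zero in $\mathcal X$, then $\min_{\mathcal X}\Psi>0$ and the test eventually always fails. The $y$-part of the solution is then unique, and Theorem 1(a) applies again.

**Necessity.** Suppose $f_0$ is nonzero somewhere on a flat segment. Passing to a short subsegment $[a,a']$, we find a unit vector $e$ and $\kappa>0$ such that
$$\kappa\le\langle f_0,e\rangle\le\tfrac54\kappa$$
on a convex neighborhood of $[a,a']$ of diameter at most $1$.

Let $\mu_j$ alternate between $1/3$ and $2/3$, and let $\tau_j=2^{-j}\tau_0$ with $\tau_0>0$ small. Put
$$q_j=a+\mu_j(a'-a)-\tau_je,\qquad K_j=\operatorname{conv}\{a,a',q_j\}.$$
These sets are nested and lie in that neighborhood.

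Write $\alpha_j=\langle f_0(q_j),a'-a\rangle$. Monotonicity between $q_j$ and the two endpoints gives
$$\mu_j\alpha_j\ge-\kappa\tau_j/4,\qquad(1-\mu_j)\alpha_j\le\kappa\tau_j/4.$$
Thus $|\alpha_j|\le3\kappa\tau_j/4$. It follows that $\langle f_0(q_j),a-q_j\rangle$ and $\langle f_0(q_j),a'-q_j\rangle$ are both at least $\kappa\tau_j/2$. By Lemma 1, $q_j$ is the only solution of VI$(K_j,f_0)$.

Assume that a method always succeeds almost surely. For a chain ending with $K_j$, we have $y^k\to q_j$ almost surely. By Lemma 5, we can choose the next weight so that, for all extensions, some $k\ge j$ has $\|y^k-q_j\|<2^{-j}$ with probability greater than $1-2^{-j}$.

For the resulting infinite chain, the Borel–Cantelli lemma shows that $y^k$ almost surely clusters at both $a+\frac13(a'-a)$ and $a+\frac23(a'-a)$. This is a contradiction. □

**Remark 4.** For $d\ge2$, the condition fails for every nonzero linear objective. It also fails for $\|By-h\|^2$ whenever $B\ne0$ has a nontrivial kernel. The negative conclusion extends to the $\ell_1$ objective used in [1]: place the hard sets in the region $y>0$, where $\|y\|_1$ is linear.

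### 5.2. Quadratic programs in Hilbert space

In infinite dimensions the obstruction appears without any set constraint, and uniqueness of the solution does not help. Let $\mathcal H=\ell_2\times\ell_2\times\ell_2$, with elements $x=(y,z)$, $y=(v,w)$. Consider
$$\min\Big\{\theta(y)=\sum_{i\ge1}\big[4^{-i}v_i^2+(w_i-2i\,2^{-i})^2\big]:\ x\in\mathcal H,\ Ax=0\Big\}.\tag{5.1}$$
Here a method knows $\theta$. At each step it chooses $(x,\lambda)$, receives $(Ax,A^*\lambda)$ exactly, and outputs an iterate. The example uses the instability of least-squares solutions under changes of subspace, as in [21].

**Theorem 5.** *For every deterministic method of this kind, there is a compact operator $A:\mathcal H\to\ell_2$, with $\|A\|\le1$, such that (5.1) has exactly one solution and the iterates do not converge weakly to it.*

*Proof.* Put
$$V_j=\{y:v_i=w_i=0\text{ for }i<j,\ \ w_j=2^{-j}v_j\}.$$
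These subspaces decrease to $\{0\}$. The function $\theta$ has a unique minimizer on $V_j$, and that minimizer has $v_j=j$.

We build $A$ during the run, starting from $A=0$. Let $W$ be the span of the vectors $x$ in the queries answered so far. We maintain $W\cap\ker A=\{0\}$.

Under this condition we can *impose* any equation $\langle a,x\rangle=0$ without changing earlier answers. Indeed, $W$ is finite-dimensional and projects injectively into $(\ker A)^\perp$. So there is $\varphi\in a+(\ker A)^\perp$ orthogonal to $W$. Add to $A$ the operator $x\mapsto\langle\varphi,x\rangle e$, where $e\ne0$ is orthogonal to all earlier vectors $e$ and $\lambda$. Scale $e$ so that the $l$th addition has norm at most $2^{-l}$. The new kernel is $\ker A\cap a^\perp$.

Before answering a query $(x,\lambda)$, we impose equations
$$z_i=\langle a_i,y\rangle,\qquad\|a_i\|\le2^{-i},\tag{5.2}$$
for one or more of the next unused indices $i$. The space $(W+\mathbb Rx)\cap\ker A$ has dimension at most one, so there are three cases.

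- If it is trivial, impose one equation with $a_i=0$.
- If it is spanned by $(y^\circ,z^\circ)$ with $y^\circ\ne0$, impose one equation with $\langle a_i,y^\circ\rangle\ne z_i^\circ$.
- If it is spanned by $(0,z^\circ)\neq0$, then $z^\circ$ has a nonzero coordinate at an unused index. Impose equations with $a_i=0$ up to that index.

In each case the intersection becomes trivial. We then answer with the current $A$.

The run is divided into phases. At the start of phase $j$ we impose the finitely many equations defining $V_j$. The phase ends when the method outputs an iterate with $v_j>j/2$.

The operators converge in norm to a compact $A$ with $\|A\|\le1$ that is consistent with all answers. The vectors $e$ are orthogonal and every index occurs in (5.2). Hence
$$\ker A=\{(y,Ty):y\in V\},\qquad Ty=(\langle a_i,y\rangle)_{i\ge1}.$$
Here $V=V_j$ if phase $j$ never ends, and $V=\{0\}$ otherwise. In both cases (5.1) has exactly one solution.

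In the first case, all late iterates have $v_j\le j/2$, while the solution has $v_j=j$. In the second case, the iterates are unbounded. Neither case allows weak convergence to the solution. □

## 6. Conclusions

For methods that access $\mathcal X$ through proximal or augmented Lagrangian subproblems, the existence of a Lagrange multiplier cannot be weakened to the existence of a solution. This holds for every choice of step sizes, correction and randomization, already in dimension four. Any one prescribed error bound, however weak, is enough for a regularized prediction-correction method. A family of error bounds, normalized as in Section 2.3, is enough exactly when it has a common majorant. We have not determined the smallest dimension for Theorem 2(b), or whether Theorem 5 extends to randomized methods.
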